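# Generic local Lindbladians are identifiable up to local gauges without trusted control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent classifications of what can be learned about a Lindbladian under unknown state preparation and measurement (SPAM) errors assume perfect, individually addressed gates. We show that, for generic dynamics, locality can replace this assumption. Consider an $n$-qubit device with five settings, each an unknown Lindbladian from a given local model, one unknown initial state, and one unknown nontrivial detector. For settings outside a proper algebraic subset, the exact outcome probabilities determine the device within its model, up to a relabeling of the qubits and a separate gauge on each qubit. The models include arbitrary two-qubit generators on any connected graph with $n\ge3$, finite-range generators on large enough grids, and $k$-qubit generators with $n\ge4k^2$. In two further models, only local unitaries, relabeling and global spin reversal remain, so preparation errors are separated from measurement errors. These are connected two-body Hamiltonians with single-qubit noise ($n\ge3$), and Hamiltonians and jump operators of weight at most $k$ ($k\ge2$, $n\ge16k^2$). For a single generic Lindbladian in any of these models, trusted Clifford gates applied to all qubits at once reveal as much as addressed gates, up to relabeling. Without genericity, deciding gauge equivalence under addressed control is PSPACE-complete, even on a line. The positive results concern identifiability and give no bound on sample complexity.

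## I. Introduction

An experiment probes the dynamics of a device only through its preparation and its measurement. When all three are unknown, an invertible linear map can be moved from one to another without changing any probability [1]. On $n$ qubits this gauge freedom has $16^n-4^n$ parameters. It mixes the qubits arbitrarily, so even the statement that two particular qubits interact is not gauge invariant.

The usual remedy is to trust part of the device. Xu, Liu and Chen [2] assume perfect single-qubit Clifford gates on every qubit. This leaves $2^n-1$ gauge parameters, one for each nonempty Pauli support. They find the resulting invariants, and show that for Hamiltonian dynamics only signs remain ambiguous. Among their open questions are the following three.

1. Which gauges survive when the Hamiltonian and jump operators have weight at most $k$?
2. What changes when gates can only be applied collectively to groups of qubits?
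3. What changes when the control gates are themselves imperfect?

Behind these questions is a more basic one: must anything be trusted at all? Physical noise is local, and so are the errors of physical controls. A general gauge destroys locality. If locality alone excluded every gauge that mixes qubits, a many-qubit device could be characterized from its own data, with a gauge freedom that grows only linearly in $n$.

In this work we prove that this is the case for generic dynamics. The proof has three steps. We first find all infinitesimal gauges that keep four generic generators local. We then use a fifth generator to pass from infinitesimal gauges to all gauges, including discrete ones and those far from the identity. Finally, we compute the symmetry group of each local model. The same method treats collective control. We also show that the nongeneric case has no efficiently decidable classification unless $\mathrm P=\mathrm{PSPACE}$.

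Section II summarizes the results, and Secs. III and IV cover earlier work and notation. Section V reduces learnability to a question about gauges, and Sec. VI computes the symmetries of the models. Sections VII and VIII treat untrusted and collective control. Section IX treats the worst case, and Sec. X discusses limitations.

## II. Summary of results

We study three kinds of local model, whose precise conditions are in Definition 1.

- A *patch model* allows an arbitrary generator on each of a given family of small sets of qubits.
- A *single-qubit-noise model* allows a two-body Hamiltonian on a graph and arbitrary dissipation on each qubit.
- The *weight-$k$ model*, proposed in Ref. [2], allows a Hamiltonian and jump operators that are linear combinations of Pauli operators of weight at most $k$.

Throughout, *generic* means outside a proper algebraic subset. This subset does not depend on the SPAM errors. A random perturbation of any target device within its model, however small, avoids it with probability one if its law has a density.

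**No trusted control.** The experimenter chooses only which setting is active and for how long. Every setting may act on all the qubits, and the detector need not resolve them.

**Theorem 1 (informal).** *Five generic settings determine a device within its local model, up to a relabeling of the qubits and a product of single-qubit gauges.*

For patch models, the data also determine the patches, among all patch models with no more parameters (Corollary 1).

**Collective control.** Now let the device have a single unknown Lindbladian. The qubits are divided into groups, and a trusted Clifford gate can be applied to all qubits of a group at once. One group containing every qubit is allowed.

**Theorem 2 (informal).** *For a generic Lindbladian in one of the local models, collective control leaves the same gauge freedom as addressed control, apart from relabelings within the groups.*

The remaining gauge freedom is as follows. Relabelings must preserve the model.

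| Trusted control | Patch models | Single-qubit-noise and weight-$k$ models |
|---|---|---|
| None (five settings) | relabeling; 12 parameters per qubit | relabeling; local unitaries; spin reversal |
| Collective Cliffords | relabeling within groups; 1 parameter per qubit | relabeling within groups; spin reversal |
| Addressed Cliffords | 1 parameter per qubit | spin reversal |

Every entry of the last column is a unitary or antiunitary change of description. In those models the initial state and the detector are therefore identified separately. The last entry answers the first question of Sec. I for generic Lindbladians with $k\ge2$ and $n\ge16k^2$.

**The worst case.**

**Theorem 3 (informal).** *Even with trusted addressed Clifford gates, deciding whether two finite-range Lindbladians on a line are gauge equivalent is PSPACE-complete.*

## III. Prior works

That experiments determine a model up to similarity underlies gate set tomography [1] and quantum system identification [3]. Asking which similarities preserve a structured model is the classical approach to structural identifiability [4]. For Pauli noise with trusted single-qubit gates, the gauge freedom was found in Ref. [5], and for local Pauli noise models in Ref. [6]. First-order gauge invariants of general gate sets are constructed in Ref. [7].

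The closest works are Ref. [2] and that of Flammia, Sinha and Tong [8]. Both assume trusted addressed control. Reference [8] exhibits the $n$ single-qubit depolarizing gauges of a patch model, classifies the individually invariant coefficients, and learns these efficiently. Theorem 2 shows that, for the patch models considered here, those $n$ gauges are generically the only ones. References [2, 8] also show that restricting the dissipator can make Hamiltonian coefficients invariant. Our proof of Proposition 2 uses an observation of Ref. [2]: a gauge ratio that must equal its own inverse is a sign.

For closed systems, Albertini and D'Alessandro [9] found a permutation and sign ambiguity for Heisenberg networks whose spins respond differently to a known field. Gong et al. [10] learn generic two-local Hamiltonians efficiently under uniform control, without treating the state and detector as arbitrary unknowns. Cotler, Penington and Ranard [11] proposed that the spectrum of a generic local Hamiltonian fixes its tensor factors, and proved this conditionally on the existence of a suitable example. Our question is similar in spirit, but it concerns dissipative generators, nonunitary gauges and several settings.

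Deducing global uniqueness at a generic point from a tangent space is an idea from rigidity theory [12] and tensor decomposition [13]. Lemma 4 adapts it to gauge orbits. The hardness proof uses the standard relation between deterministic and symmetric space-bounded computation [14].

## IV. Preliminaries

### A. Superoperators and supports

We use the Pauli–Liouville representation. Let
$$\mathfrak p=\{X:\langle\!\langle I|X=0\}$$
be the algebra of trace-annihilating superoperators. Physical generators and gauges have real Pauli transfer matrices. In proofs we complexify all linear spaces unless we say otherwise.

On one qubit, let $L_a$ and $R_a$ be left and right multiplication by $\sigma_a$, for $a\in\{x,y,z\}$, and let $L_0=R_0=1$. Put
$$J_a=\frac{L_a-R_a}{2i},\qquad S_a=\frac{L_a+R_a}{2},\qquad N_a=|\sigma_a\rangle\!\rangle\langle\!\langle I|.$$
Here $J_a$ generates rotations about the axis $a$, $S_a$ exchanges $I$ and $\sigma_a$, and $N_a$ translates the Bloch vector.

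A *word* is a tensor product of the sixteen *letters* $L_\mu R_\nu$. Its *support* is the set of qubits with a nonidentity letter. The fifteen nonidentity letters span the traceless $4\times4$ matrices. We write $X_U$ for the part of $X$ spanned by words with support exactly $U$. This decomposition is preserved by commutators with single-qubit maps and by conjugation with product maps.

Let $\mathfrak g_i\subset\mathfrak p$ consist of the maps acting only on qubit $i$. It is the 12-dimensional Lie algebra of affine maps of the Bloch vector. Put $\mathfrak g=\bigoplus_i\mathfrak g_i$, and let $\mathfrak k\subset\mathfrak g$ be spanned by the rotations $J_a^{(i)}$.

The *pattern* of a Pauli operator is the set of qubits where it is not $I$. A *pattern gauge* multiplies the Paulis of pattern $u$ by a real number $\lambda_u\ne0$, with $\lambda_\varnothing=1$. *Spin reversal* $\Theta$ is the pattern gauge with $\lambda_u=(-1)^{|u|}$. It acts as $\rho\mapsto Y^{\otimes n}\rho^{\mathsf T}Y^{\otimes n}$.

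### B. Local models

A *patch family* $\mathcal K$ is a family of sets of qubits that contains all singletons and is closed under taking subsets. Let $\mathcal W$ be the span of the words with support in $\mathcal K$.

We call $\mathcal K$ *separating* if $n\ge3$, its two-element patches form a connected graph, and the qubits have a two-coloring with the following property. For every patch $\{i,j\}$ there is a qubit $l$ such that $\{i,j,l\}\notin\mathcal K$ and $l$ forms a bichromatic patch with $i$ or with $j$.

Every connected graph with $n\ge3$ is separating: color a spanning tree properly and use a tree edge that leaves $\{i,j\}$. So is the family generated by the cubes of side $w\ge2$ in a grid of side at least $3w$. There, color the site $x$ by the parity of $\sum_\mu\lfloor x_\mu/(w-1)\rfloor$. Obtain $l$ by moving one of $i,j$ a distance $w-1$ away from the other, along a coordinate in which they differ.

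**Definition 1 (Local models).** A *local model* is one of the following linear spaces $\mathcal M\subset\mathfrak p$.

- **Patch model.** $\mathcal M=\mathcal W\cap\mathfrak p$, where either $\mathcal K$ is separating, or $\mathcal K$ consists of all sets of size at most $k$, with $k\ge2$ and $n\ge4k^2$.
- **Single-qubit-noise model.** $\mathcal M$ is spanned by $\mathfrak g$ and the maps $-i[H,\cdot\,]$ with $H$ acting on an edge of a connected graph with $n\ge3$. Here $\mathcal K$ is that graph, colored by a spanning tree.
- **Weight-$k$ model.** $\mathcal M$ is spanned by the maps $-i[P,\cdot\,]$ and $\rho\mapsto P\rho P'-\frac12\{P'P,\rho\}$, for nonidentity Paulis $P,P'$ of weight at most $k$, with $k\ge2$ and $n\ge16k^2$. Here $\mathcal K$ consists of all sets of size at most $2k$.

In every case $\mathfrak g\subset\mathcal M\subset\mathcal W$, and $\mathcal M$ is invariant under local unitaries. It also contains all two-body Hamiltonian generators on some spanning tree.

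A patch model has a second useful basis. Use the single-qubit letters $1$ and $|\sigma_\mu\rangle\!\rangle\langle\!\langle\sigma_\nu|$ with $(\mu,\nu)\ne(0,0)$, and call their tensor products *monomials*. The covector $\langle\!\langle I|$ annihilates a monomial that has some $\mu\neq0$, and sends the other monomials to independent covectors. So $\mathcal M$ is spanned by the monomials that are supported in $\mathcal K$ and have some $\mu\ne0$. In particular, $\mathcal M$ is the sum over patches of all trace-annihilating maps on each patch.

The Lindbladians have nonempty interior among the real points of each model, as one sees by taking positive definite Kossakowski matrices. Generic statements therefore hold for almost every physical device.

We use one principle repeatedly. If a matrix depends polynomially on parameters and has its largest possible rank at one complex point, then it has that rank at generic real points.

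## V. Gauge freedom and learnability

A *device* consists of generators $\mathcal L_1,\dots,\mathcal L_m$, called settings, a state $\rho$, and an effect $M$. Its *statistics* are the numbers
$$\langle\!\langle M|\,\mathcal G_r\cdots\mathcal G_1\,|\rho\rangle\!\rangle .$$
Each $\mathcal G$ is either an evolution $e^{t\mathcal L_a}$ with $t\ge0$, or a trusted gate if any are available. A property of a device is *learnable in $\mathcal M$* if it is shared by all devices with settings in $\mathcal M$ and the same statistics.

A *gauge* is an invertible map $T$ with $\langle\!\langle I|T=\langle\!\langle I|$. It acts by
$$\mathcal L_a\mapsto T\mathcal L_aT^{-1},\qquad |\rho\rangle\!\rangle\mapsto T|\rho\rangle\!\rangle,\qquad \langle\!\langle M|\mapsto\langle\!\langle M|T^{-1}.$$
It preserves the statistics if it commutes with the trusted gates. The following converse is the standard uniqueness of minimal realizations.

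**Lemma 1.** *Suppose that the settings and trusted gates of a device generate the associative algebra $\mathbb C1+\mathfrak p$, and that $M$ is not a multiple of $I$. Then every $n$-qubit device with the same statistics is obtained from it by a real gauge that commutes with the trusted gates.*

*Proof.* Mark the second device with primes. Differentiating at $t=0$ shows that $\langle\!\langle M|w|\rho\rangle\!\rangle$ is the same for both devices, for every noncommutative polynomial $w$ in the settings and gates.

By hypothesis, the vectors $w|\rho\rangle\!\rangle$ span Liouville space and the covectors $\langle\!\langle M|w$ span its dual. Choose real polynomials that give bases of both. Arrange the vectors as the columns of $C$ and the covectors as the rows of $O$.

Since $O'C'=OC$, the matrices $O'$ and $C'$ are invertible. Put $T=C'C^{-1}=O'^{-1}O$. For each setting or gate $X$, the equality $O'X'C'=OXC$ gives $X'=TXT^{-1}$. In the same way, $|\rho'\rangle\!\rangle=T|\rho\rangle\!\rangle$ and $\langle\!\langle M'|T=\langle\!\langle M|$. Settings annihilate the trace and gates preserve it, so $\langle\!\langle I|C'=\langle\!\langle I|C$. Hence $T$ is a gauge. ∎

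We check the hypothesis with explicit generators. Color a spanning tree properly, and write each edge as $(i,j)$ with $i$ of the first color. Define
$$E_a=\sum_{j=1}^n j\,\bigl(J_a^{(j)}+N_a^{(j)}\bigr),\qquad G=-i\Bigl[\sum_{(i,j)}X_iY_j,\ \cdot\ \Bigr].\tag{1}$$
All of these belong to $\mathcal M$.

**Lemma 2.** *The Lie algebra generated by $E_x,E_y,E_z$ contains every $J_a^{(j)}$ and $N_a^{(j)}$. The unital associative algebra generated by $E_x,E_y,E_z,G$ is $\mathbb C1+\mathfrak p$.*

*Proof.* For cyclic $(a,b,c)$ we have
$$[J_a+pN_a,\ J_b+N_b]=J_c+(p+1)N_c.$$
By induction, the Lie algebra contains $\sum_j\bigl(f(j)J_a^{(j)}+jf'(j)N_a^{(j)}\bigr)$ for every polynomial $f$ with $f(0)=0$. Hermite interpolation gives the first claim.

The $J_a$ generate all matrices on the Bloch vector. With the identity and the $N_a$, the associative algebra therefore contains $|P\rangle\!\rangle\langle\!\langle P'|$ whenever the pattern of $P$ contains that of $P'$.

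If a pattern contains a tree edge, then $G$ has a nonzero entry that removes either chosen endpoint from the pattern. Different edges multiply by different Paulis, so these entries do not cancel. From any pattern we can now pass to the full pattern, remove leaves until any chosen qubit remains, and enlarge again. This gives every $|P\rangle\!\rangle\langle\!\langle P'|$ with $P\ne I$. ∎

## VI. Gauge freedom of local models

### A. First-order gauge freedom

An infinitesimal gauge $\theta\in\mathfrak p$ keeps a generator $X$ in the model when $[\theta,X]\in\mathcal M$. Put
$$\mathfrak n=\mathfrak g\ \text{ for a patch model},\qquad \mathfrak n=\mathfrak k\ \text{ for the other two models}.$$
Then $[\mathfrak n,\mathcal M]\subset\mathcal M$. We will show that a few generators exclude every other $\theta$, with no assumption that $\theta$ is local.

Choose an axis $a_i$ on each qubit, and write $\sigma_Q=\prod_{i\in Q}\sigma_{a_i}^{(i)}$. In the basis $|s\rangle\langle s'|$ built from the eigenvectors of these Paulis, $L_{a_i}$ and $R_{a_i}$ are diagonal, with eigenvalues $s_i,s_i'\in\{\pm1\}$. We identify diagonal superoperators with functions of these signs and write $s_Q=\prod_{i\in Q}s_i$.

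Every superoperator has a unique expansion
$$\theta=\sum_e e\otimes f_e .$$
Here $e$ is a tensor product of off-diagonal matrix units on a set $F$, which we say $e$ *flips*, and $f_e$ is a function on the other qubits. Let $\mathcal F(F)$ be the span of the functions that depend only on a set $W$ with $F\cup W\in\mathcal K$. This space is zero if $F\notin\mathcal K$. Then $\theta\in\mathcal W$ exactly when every $f_e$ lies in the corresponding $\mathcal F(F)$.

A diagonal generator $B$ acts on each term separately:
$$[B,\theta]=\sum_e e\otimes(\Delta_ef_e).\tag{2}$$
Here $\Delta_e$ is the value of $B$ at the output of $e$ minus its value at the input.

We now choose $B$. Set $K=2$ for a separating patch model and for the single-qubit-noise model. Set $K=k$ for the patch model on all $k$-sets, and $K=2k$ for the weight-$k$ model. In these last two cases, color $\lfloor n/2\rfloor$ qubits with the first color and the rest with the second.

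Give the two colors the axes $(x,y)$ if $K$ is even, and $(z,x)$ if $K$ is odd. Call a patch $Q$ of size $K$ *admissible* if it has an odd number of qubits of the first color. Define
$$b_Q=-i(s_Q-s'_Q),\qquad\text{or}\qquad b_Q=s_{Q'}s'_{Q''}-\tfrac12(s_Q+s_Q')\ \text{ in the weight-}k\text{ model},\tag{3}$$
where $Q=Q'\sqcup Q''$ is any fixed split into halves. The first is the generator of the Hamiltonian $\sigma_Q$, and the second is the dissipative term of the pair $(\sigma_{Q'},\sigma_{Q''})$. In either case, for every $i\in Q$,
$$b_Q=s_i\,g+s_i'\,g',\tag{4}$$
where $g$ and $g'$ are linearly independent and have support exactly $Q\setminus\{i\}$.

Let $B=\sum_Qc_Qb_Q\in\mathcal M$, summed over admissible patches with generic nonzero coefficients. Let $B'$ and $B''$ be its images under the global Clifford gate that cycles the three axes.

**Lemma 3.** *Let $\theta\in\mathcal W\cap\mathfrak p$. If the commutators of $\theta$ with $B,B',B''$ lie in $\mathcal W$, then $\theta\in\mathfrak g$. If they lie in $\mathcal M$, then $\theta\in\mathfrak n$.*

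*Proof.* **Step 1: $\theta$ flips at most one qubit at a time.** Fix $e$ that flips a set $F\in\mathcal K$ with $|F|\ge2$. By Eq. (2), it suffices to show that
$$f\in\mathcal F(F)\ \text{ and }\ \Delta_ef\in\mathcal F(F)\quad\Longrightarrow\quad f=0.\tag{5}$$
This is a full-rank condition on a matrix that is linear in the $c_Q$. So we may check it for one choice of coefficients, which may depend on $e$.

Suppose that $\mathcal K$ is separating. Take $i,j\in F$ and the qubit $l$ from the definition. Keep only the coefficient of the bichromatic patch that joins $l$ to $i$ or $j$. Then $\Delta_e$ is a nonzero linear form in $s_l,s_l'$. No function in $\mathcal F(F)$ depends on qubit $l$, so Eq. (5) holds.

Suppose instead that $\mathcal K$ consists of all sets of size at most $K$. Each color has at least $2K^2$ qubits. Fix $i\in F$. We can choose $2K-1$ disjoint sets $V_t$ of size $K-1$, all outside $F$, such that each $\{i\}\cup V_t$ is admissible. Keep only these coefficients. By Eq. (4), $\Delta_e=\sum_tg_t$, where $g_t\neq0$ has support exactly $V_t$.

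Grade functions by the size of their support. In the associated graded ring, components with overlapping supports multiply to zero, and components with disjoint supports multiply to their tensor product. Let $f\neq0$ have top-degree part $\bar f$, of degree $d\le K-2$, with a nonzero component $f_W$.

We claim that $\Delta_e\bar f\ne0$ in the graded ring. Choose $d+1$ of the sets $V_t$ that avoid $W$. Discard all components that involve a qubit outside $W$ and these sets; this is a ring homomorphism. The image of $\Delta_e$ is $\Delta_0+\Delta_1$, where $\Delta_0$ is supported in $W$ and $\Delta_1$ is the sum of the chosen $g_t$. We have $\Delta_0^{d+1}=0$. So $\Delta_e\bar f=0$ would imply $\Delta_1^{d+1}\bar f=0$. But
$$\Delta_1^{d+1}\bar f=(d+1)!\;f_W\prod_tg_t\ne0 .$$
Hence $\Delta_ef$ has degree at least $K-1$. Functions in $\mathcal F(F)$ have degree at most $K-2$, so Eq. (5) holds.

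**Step 2: $\theta\in\mathfrak g$.** For the axis $a$, the diagonal nonidentity letters are $L_a$, $R_a$ and $L_aR_a$. All other nonidentity letters have zero diagonal. Step 1 applies to each of $B,B',B''$, and on every qubit these use three different axes.

Suppose that a word of $\theta$ has two nonidentity letters. Each is diagonal in at most one of the three bases, so in some basis both are off-diagonal. This contradicts Step 1. So $\theta$ is a sum of single-qubit maps, and $\theta\in\mathfrak p$ gives $\theta=\sum_i\theta_i$ with $\theta_i\in\mathfrak g_i$. This finishes the proof for patch models.

**Step 3: the other two models.** Let $\mathfrak h$ be the span of the six letters $L_a,R_a$. In both models, every component with support $Q$ of size $K$ lies in $\mathfrak h^{\otimes Q}$.

Choose an admissible $Q$ that contains $i$. If $[\theta,B]\in\mathcal M$, then $[\theta,b_Q]\in\mathfrak h^{\otimes Q}$. Reduce the $i$th tensor factor modulo $\mathfrak h$. Only the contribution of $\theta_i$ survives, and Eq. (4) shows that $[\theta_i,L_{a_i}]$ and $[\theta_i,R_{a_i}]$ lie in $\mathfrak h$. Using $B'$ and $B''$ as well gives $[\theta_i,\mathfrak h]\subset\mathfrak h$.

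The Lie algebra $\mathfrak h\cong\mathfrak{sl}_2\oplus\mathfrak{sl}_2$ has only inner derivations, and it acts irreducibly. Hence $\theta_i$ is a combination of $1$, the $S_a$ and the $J_a$. The condition $\langle\!\langle I|\theta_i=0$ leaves only the $J_a$. ∎

It remains to remove the hypothesis $\theta\in\mathcal W$. Let $\mathfrak z\subset\mathfrak p$ consist of the maps that commute with all global Clifford gates.

**Proposition 1 (First-order gauge freedom).**

1. *For generic $X_1,\dots,X_4\in\mathcal M$, every $\theta\in\mathfrak p$ with all $[\theta,X_a]\in\mathcal M$ lies in $\mathfrak n$.*
2. *Every $\theta\in\mathfrak z$ with $[\theta,E_x]\in\mathcal M$ and $[\theta,B]\in\mathcal M$ lies in $\mathfrak n$.*

*Proof.* For the first statement, the solution space always contains $\mathfrak n$. So one quadruple with no other solutions is enough. Write $J_i=J_{a_i}^{(i)}$.

Choose diagonalizable $A_i\in\mathfrak g_i$ whose $3n$ nonzero eigenvalues are linearly independent over $\mathbb Q$. Take their eigenbases to be generic affine frames. In such a frame all entries in the last three rows of $J_i$ are nonzero, so only scalars commute with both $A_i$ and $J_i$. Our quadruple is
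$$A=\sum_iA_i,\qquad \widetilde B=B+\sum_ih_iJ_i,\qquad B',\qquad B'',$$
with generic $h_i$.

Suppose that $\theta\notin\mathcal W$, and choose a maximal $U\notin\mathcal K$ with $\theta_U\ne0$. Since $[\theta,A]\in\mathcal W$, the component $\theta_U$ commutes with $A$. By the choice of eigenvalues,
$$\theta_U\in\bigotimes_{i\in U}\mathfrak d_i,$$
where $\mathfrak d_i$ is the space of traceless matrices that commute with $A_i$.

In the basis $|s\rangle\langle s'|$, the map $J_i$ is diagonal with eigenvalue $(s_i-s_i')/2i$. No nonzero element of $\mathfrak d_i$ commutes with it. So $\mathfrak d_i$ projects injectively onto the span of the matrix units that change $s_i-s_i'$.

It follows that $f_e\neq0$ for some $e$ that flips $U$ and changes $s_i-s_i'$ at every $i\in U$. By maximality of $U$, this $f_e$ is a constant. For generic $h_i$, the difference $\Delta_e$ of $\widetilde B$ is nonzero. Equation (2) then contradicts $[\theta,\widetilde B]\in\mathcal W$, because $\mathcal F(U)=0$.

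So $\theta\in\mathcal W$, and hence $[\theta,B]\in\mathcal W$. Lemma 3 gives $\theta\in\mathfrak g$. Then $[\theta,J_i]\in\mathfrak g\subset\mathcal M$, so $[\theta,B]\in\mathcal M$, and Lemma 3 gives $\theta\in\mathfrak n$.

For the second statement, conjugate by the cyclic Clifford gate. The commutators of $\theta$ with $E_x,E_y,E_z,B,B',B''$ then all lie in $\mathcal M$. For $U\notin\mathcal K$, the component $\theta_U$ commutes with the three $E_a$. By Lemma 2 it commutes with every $J_a^{(i)}$ and $N_a^{(i)}$. Only scalars do so, and therefore $\theta_U=0$. Lemma 3 now applies. ∎

### B. Symmetries of the models

Let $\operatorname{Sym}(\mathcal M)$ be the group of real gauges $T$ with $T\mathcal MT^{-1}=\mathcal M$.

**Proposition 2 (Symmetries).** *Let $\pi$ range over the permutations of the qubits that preserve $\mathcal K$.*

1. *For a patch model, $\operatorname{Sym}(\mathcal M)$ consists of the maps $\pi\circ\bigotimes_iT_i$, where the $T_i$ are arbitrary single-qubit gauges.*
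2. *For the other two models, it consists of the maps $\pi\circ\mathcal U$ and $\pi\circ\mathcal U\circ\Theta$, where $\mathcal U$ is a product of single-qubit unitary channels.*

*Proof.* The listed maps preserve the models. Conversely, Proposition 1 shows that
$$\mathfrak n=\{\theta\in\mathfrak p:[\theta,\mathcal M]\subset\mathcal M\}.$$
So every $T\in\operatorname{Sym}(\mathcal M)$ normalizes $\mathfrak n$.

**Patch models.** Each $\mathfrak g_i$ has trivial center. It is also indecomposable, because every nonzero ideal contains the translations. The ideal $T\mathfrak g_iT^{-1}$ is the centralizer in $\mathfrak g$ of the other conjugated summands, and centralizers split along $\bigoplus_j\mathfrak g_j$. So $T$ permutes the $\mathfrak g_i$.

Compose $T$ with a permutation of the qubits so that it normalizes each $\mathfrak g_i$. It then normalizes the double commutant of $\mathfrak g_i$, which is the algebra of all superoperators on qubit $i$. Automorphisms of a matrix algebra are inner, so $T$ is a tensor product. Its factors can be scaled to preserve the trace. Product gauges preserve $\mathcal M$, so the permutation must preserve $\mathcal K$.

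**The other models.** A real automorphism of $\bigoplus_i\mathfrak{so}(3)$ is a permutation of the summands composed with an inner automorphism. So $T=\pi\,\mathcal UD$ for some permutation $\pi$, where $D$ commutes with $\mathfrak k$. By Schur's lemma, $D$ is a pattern gauge. It maps $\mathcal M$ onto $\mathcal M'=\pi^{-1}\mathcal M\pi$, which is a model of the same kind. For $i\notin u$, put
$$r_i(u)=\lambda_{u\cup\{i\}}/\lambda_u .$$

Let $Q$ be any patch of size $K$ that contains $i$. Expand $b_Q$ in tensor products of the letters $J$ and $S$ on $Q$. Distinct products occupy disjoint entries of the Pauli transfer matrix.

The map $Db_QD^{-1}$ sends each Pauli $P$ to a multiple of $\sigma_QP$. By Definition 1, every element of $\mathcal M'$ with this property is a combination of such products, because $\sigma_Q$ has the maximal weight $K$. So $D$ rescales each product that occurs in $b_Q$ by a constant.

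By Eq. (3), the product with $S$ at $i$ and $J$ elsewhere on $Q$ occurs. Its entries are rescaled by both $r_i(u)$ and $r_i(u)^{-1}$, for every $u\supseteq Q\setminus\{i\}$. Hence $r_i(u)$ equals a fixed sign $\varepsilon_i$ for all these $u$. The sign does not depend on $Q$, since the set of all other qubits is such a $u$ for every $Q$.

To treat the remaining $u$, note that
$$DN_z^{(i)}D^{-1}=N_z^{(i)}\otimes r_i\in\mathcal M' .$$
In the single-qubit-noise model this forces $r_i$ to be constant, because $N_z\notin\mathfrak h$. In the weight-$k$ model it makes $r_i$ a polynomial of degree at most $2k-1$ in the bits of $u$. This polynomial equals $\varepsilon_i$ whenever $|u|\ge2k-1$. That set contains a Hamming ball of radius $2k-1$, so again $r_i\equiv\varepsilon_i$.

Thus $D$ reverses the spins with $\varepsilon_i=-1$. On those qubits it sends $S$ to $-S$ and fixes $J$, or equivalently exchanges $L$ with $-R$. It remains to show that all the signs agree.

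- In the single-qubit-noise model, an edge term is proportional to $S\otimes J+J\otimes S$. It is sent to $\varepsilon_iS\otimes J+\varepsilon_jJ\otimes S$, so $\varepsilon_i=\varepsilon_j$ on every edge.
- In the weight-$k$ model, suppose that both signs occur. After composing with $\Theta$ if necessary, we can choose $Q$ with exactly one reversed qubit. The term $s_Q$ of $b_Q$ becomes a word with $2k-1$ left letters and one right letter. No element of the model contains such a word when $k\ge2$.

So $D\in\{1,\Theta\}$. Then $\mathcal M'=\mathcal M$, and $\pi$ preserves $\mathcal K$. ∎

## VII. Learning without trusted control

Proposition 1 says nothing about gauges far from the identity. Proposition 2 concerns gauges that preserve an entire model, whereas a gauge relating two devices only has to keep their settings local. The next lemma closes this gap.

**Lemma 4.** *Let $\mathfrak a$ be $\mathfrak p$ or $\mathfrak z$. For generic $(\mathcal L_1,\dots,\mathcal L_m)\in\mathcal M^m$, every invertible $T\in1+\mathfrak a$ with all $T\mathcal L_aT^{-1}\in\mathcal M$ satisfies*
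$$(T^{-1}\mathcal MT)^m\ \subset\ \mathcal M^m+\bigl\{([\theta,\mathcal L_1],\dots,[\theta,\mathcal L_m]):\theta\in\mathfrak a\bigr\}.\tag{6}$$

*Proof.* The invertible elements of $1+\mathfrak a$ form an irreducible algebraic group $\mathsf H$. It acts on $m$-tuples by simultaneous conjugation. Let $Y$ be the Zariski closure of $\mathsf H\cdot\mathcal M^m$.

We use generic smoothness [15, Lemma III.10.5]: a dominant morphism of irreducible complex varieties sends a dense open set to smooth points and has surjective differential there. Apply this to $\mathsf H\times\mathcal M^m\to Y$. By equivariance, a generic tuple in $\mathcal M^m$ is a smooth point of $Y$, and the tangent space there is the right side of Eq. (6).

The left side is a linear space that lies in $Y$ and passes through the tuple. It therefore lies in the tangent space. ∎

**Theorem 1 (Learnability without trusted control).** *Let $\mathcal M$ be a local model in the sense of Definition 1. There is a proper algebraic subset $Z\subset\mathcal M^5$ with the following property. Consider a device whose five settings lie outside $Z$, with any state $\rho$ and any effect $M$ that is not a multiple of $I$. A second device with settings in $\mathcal M$ has the same statistics if and only if it is obtained from the first by a gauge in the group $\operatorname{Sym}(\mathcal M)$ of Proposition 2.*

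*Proof.* By Lemma 2, generic settings generate $\mathbb C1+\mathfrak p$. By Lemma 1, equal statistics then give a real gauge $T$ that relates the two devices.

Let $C\in T^{-1}\mathcal MT$, and apply Lemma 4 to the tuple $(0,0,0,0,C)$. It gives $\theta\in\mathfrak p$ such that
$$[\theta,\mathcal L_a]\in\mathcal M\quad(a\le4),\qquad C-[\theta,\mathcal L_5]\in\mathcal M .$$
Proposition 1 gives $\theta\in\mathfrak n$. So $[\theta,\mathcal L_5]\in\mathcal M$, and hence $C\in\mathcal M$. Comparing dimensions gives $T^{-1}\mathcal MT=\mathcal M$.

All the conditions of genericity involve only the settings. The converse holds for any gauge. ∎

For patch models, the geometry need not be known in advance.

**Corollary 1 (The patches are learnable).** *Let $\mathcal M$ be a patch model, and consider a device as in Theorem 1 with generic settings. Suppose that a device with the same statistics has settings in $\mathcal M'=\mathcal W'\cap\mathfrak p$, for an arbitrary patch family $\mathcal K'$ on $n$ qubits with $\dim\mathcal M'\le\dim\mathcal M$. Then $\mathcal K'$ is a relabeling of $\mathcal K$, and the devices differ by that relabeling and a product gauge.*

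*Proof.* Define $Y$ and $Y'$ as in Lemma 4, with $\mathfrak a=\mathfrak p$. There are finitely many families $\mathcal K'$. So a generic tuple in $\mathcal M^5$ lies in $Y'$ only if $Y\subset Y'$. Computing tangent spaces and using Proposition 1 gives
$$\dim Y=5\dim\mathcal M+\dim\mathfrak p-\dim\mathfrak g,\qquad \dim Y'\le5\dim\mathcal M'+\dim\mathfrak p-\dim\mathfrak g .$$
Hence $Y=Y'$ and $\dim\mathcal M'=\dim\mathcal M$. The proof of Theorem 1 now gives $T^{-1}\mathcal M'T=\mathcal M$. Since $\mathfrak g$ normalizes $\mathcal M'$, we get $T^{-1}\mathfrak gT=\mathfrak g$. The first part of the proof of Proposition 2 finishes the argument. ∎

Theorem 1 also applies to a set of five fixed gates $e^{\tau\mathcal L_a}$, provided that in both devices the eigenvalues of $\tau\mathcal L_a$ have imaginary parts in $(-\pi,\pi)$. Each $\tau\mathcal L_a$ is then the principal logarithm of its gate. It is a polynomial in the gate and transforms with it under similarity.

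A single setting is not enough in general. The patch model on a path of three qubits has dimension 468, while the characteristic polynomial has only 63 free coefficients. So at least 405 directions at a generic generator preserve its similarity class, and product gauges account for only 36 of them.

## VIII. Learning with collective control

With trusted global gates, one unknown generator splits into several independent parts. These take the place of the five settings.

**Theorem 2 (Learnability with collective control).** *Let $\mathcal M$ be a local model in the sense of Definition 1, and partition the qubits into groups. Suppose that any single-qubit Clifford gate can be applied, without error, to all qubits of any one group. Consider a device with one generic setting $\mathcal L\in\mathcal M$, any state, and any effect that is not a multiple of $I$.*

*A second device with its setting in $\mathcal M$ has the same statistics if and only if it is obtained from the first by a gauge*
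$$T=\pi\circ\bigotimes_i\operatorname{diag}(1,\lambda_i,\lambda_i,\lambda_i),\tag{7}$$
*where $\pi$ preserves $\mathcal K$ and each group. For a patch model, the $\lambda_i$ are arbitrary nonzero real numbers. For the other two models, they are all $+1$ or all $-1$.*

*Proof.* The trusted gates generate all global Clifford gates. Conjugation by the three global Pauli gates splits superoperators into four *sectors*, labeled $0,x,y,z$, which transform as $I,X,Y,Z$ do. Both $\mathcal M$ and commutators with $\mathfrak z$ respect this splitting. Write $\mathcal L=\mathcal L_0+\mathcal L_x+\mathcal L_y+\mathcal L_z$.

The map $E_x$ lies in sector $x$, and $G$ lies in sector $z$. Our choice of axes and admissible patches puts $B$ in sector $z$ as well.

For $\mathcal L=E_x+G$, the algebra generated by $\mathcal L$ and the global Cliffords contains $E_x,E_y,E_z$ and $G$. By Lemma 2, the hypothesis of Lemma 1 therefore holds for generic $\mathcal L$. Equal statistics give a real gauge $T\in1+\mathfrak z$.

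Next, apply the second part of Proposition 1 at the point $\mathcal L=E_x+B$. For generic $\mathcal L$ it gives
$$\theta\in\mathfrak z,\quad[\theta,\mathcal L_x]\in\mathcal M,\quad[\theta,\mathcal L_z]\in\mathcal M\qquad\Longrightarrow\qquad\theta\in\mathfrak n .\tag{8}$$

The space $T^{-1}\mathcal MT$ is invariant under global Cliffords. Let $C$ be an element of it in sector $0$ or $y$. Lemma 4 with $m=1$ gives $\theta\in\mathfrak z$ with $C-[\theta,\mathcal L]\in\mathcal M$. The $x$ and $z$ components of this relation are the hypotheses of Eq. (8). So $\theta\in\mathfrak n$, and $C\in\mathcal M$. The cyclic Clifford gate carries this conclusion to the sectors $x$ and $z$. Hence $T\in\operatorname{Sym}(\mathcal M)$.

By Proposition 2, $T=\pi\circ\bigotimes_iT_i$. Since $T$ commutes with the gates on each group, $\pi$ preserves the groups and each $T_i$ commutes with the single-qubit Cliffords. Schur's lemma gives Eq. (7), and Proposition 2 gives the allowed values of the $\lambda_i$. Conversely, each such gauge commutes with the trusted gates. ∎

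Groups of size one are the setting of Refs. [2, 8]. There the learnable quantities can be listed. In a patch model, expand $\mathcal L=\sum_wc_ww$ in the monomials of Sec. IV B. If $w$ has the letter $|\sigma_\mu\rangle\!\rangle\langle\!\langle\sigma_\nu|$ at qubit $i$, put $q_i(w)=\mathbf 1_{\mu\ne0}-\mathbf 1_{\nu\ne0}$. If it has the letter $1$, put $q_i(w)=0$. Let $\eta_i$ be the coefficient of $N_z^{(i)}$.

**Corollary 2 (Learnable quantities under addressed control).** *Let $\mathcal L$ be generic, and let every qubit be addressed by trusted Clifford gates.*

1. *In a patch model, the $\dim\mathcal M-n$ quantities $c_w\prod_i\eta_i^{-q_i(w)}$, with $w$ different from every $N_z^{(i)}$, are learnable. They determine the gauge class of $\mathcal L$.*
2. *In the single-qubit-noise and weight-$k$ models, the Lindbladian, the state and the effect are all learnable, up to one simultaneous spin reversal.*

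*Proof.* Equation (7) with $\pi=1$ multiplies $c_w$ by $\prod_i\lambda_i^{q_i(w)}$ and $\eta_i$ by $\lambda_i$. Generically every $\eta_i$ is nonzero, so exactly one gauge makes them all equal to one. The listed quantities are the remaining coefficients in that gauge. The second statement is Theorem 2. ∎

The $n$ remaining parameters of a patch model cannot be learned when $\mathcal L$ is interior to the Lindbladians of the model and $\rho$, $M$ and $I-M$ are positive definite. In that case all $\lambda_i$ near one give physical devices.

## IX. Gauge equivalence in the worst case

Following Ref. [2], call two Lindbladians *gauge equivalent* under addressed Clifford control if a pattern gauge conjugates one to the other. For generic members of a patch model, Corollary 2 decides this by comparing finitely many local expressions. The next theorem shows that no efficient test covers all local L`indbladians` unless $\mathrm P=\mathrm{PSPACE}$.

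**Theorem 3 (Worst-case gauge equivalence).** *There is a constant $k$ for which the following problem is PSPACE-complete. The input is two Lindbladians on a line of qubits. Each is a sum of Lindbladians that act on at most $k$ consecutive qubits and have integer Pauli transfer matrices. The task is to decide whether they are gauge equivalent.*

*Proof sketch.* Pauli patterns encode the configurations of a space-bounded machine, and local transfers encode its moves. An additional chain of moves leads from the accepting configuration back to the initial one. The two Lindbladians differ only in the weight of the first move of this chain. A cycle invariant distinguishes them exactly when the machine accepts. Appendix A gives the full proof. ∎

## X. Discussion and outlook

For generic devices in the models of Definition 1, locality reduces the gauge freedom to relabelings and single-qubit transformations, with no trusted operation. Trusted gates then fix the frame of each qubit up to one scale, and addressing adds only the names of the qubits. In the single-qubit-noise and weight-$k$ models, the structure of the noise also fixes those scales up to a common sign. No nonphysical gauge is left.

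The results have three limitations.

First, they concern exact probabilities. They give no bound on the number of experiments or on conditioning, and the exceptional sets are not explicit. A device close to a highly symmetric one may be identifiable but hard to learn.

Second, the competing device must have the same number of qubits and belong to the same model, or to a patch model with no more parameters. The exact separation of preparation and measurement errors relies on the assumed noise structure. We have not analyzed its stability under small violations of that structure.

Third, the number five and the lower bounds on $n$ are not claimed to be optimal. One setting fails in the example of Sec. VII, and we do not know whether two suffice in all these models.

## Appendix A: Proof of Theorem 3

**Membership.** Two generators are related by a pattern gauge exactly when two conditions hold. Their Pauli transfer matrices must have the same nonzero positions. The ratios of corresponding entries must multiply to one around every cycle of patterns, with a ratio inverted when its edge is traversed backward.

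Each entry can be computed in polynomial time, so the first condition can be checked in polynomial space. If the second fails, it fails on a cycle of length at most $2^n$. The failure is either in the sign or in the exponent of some prime with polynomially many digits. A nondeterministic machine guesses which, walks the cycle, and keeps the running sign or exponent in polynomial space. Savitch's theorem [16] completes the argument.

**The moves.** Fix a deterministic linear bounded automaton with a PSPACE-complete language. On an input $x$ of length $\ell\ge2$, including end markers, it starts at cell 1. We may assume that it accepts by blanking the tape and halting at cell 1.

Each cell holds a tape symbol together with a marker $\triangleleft$, a marker $\triangleright$, or a head state. A head may move right only into a cell marked $\triangleright$, leaving $\triangleleft$ behind. It may move left only into a cell marked $\triangleleft$, leaving $\triangleright$ behind. We allow the transitions of the automaton and the following moves, which use two new head states.

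1. The *special move* changes the accepting state at cell 1 to the state `write`.
2. In state `write`, a head that reads a blank at cell $j$ writes $x_j$ and moves right. At cell $\ell$ it writes $x_\ell$ and enters the state `check` without moving.
3. In state `check`, a head that reads $x_j$ at cell $j$ moves left. At cell 1 it enters the initial state instead.

Encode the contents of a cell by a nonzero bit string of fixed length. Unused strings take part in no move. Each move is then a rule $u\to v$ on the bits of one cell or two adjacent cells. The rules define a graph on all $n$-bit strings.

The *winding number* of a closed walk counts its special moves, with backward traversals counted negatively. We claim that a closed walk with nonzero winding number exists exactly when $x$ is accepted.

If $x$ is accepted, the accepting computation followed by the new moves is such a walk.

Conversely, take a walk with nonzero winding number. Each head lies in a maximal interval of the form
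$$\triangleleft\cdots\triangleleft\,(\text{head})\,\triangleright\cdots\triangleright .$$
These intervals are disjoint and do not change under moves in either direction. So we may restrict the walk to the interval that contains cell 1.

Within this interval, each configuration in state `write` or `check` has at most one incoming and one outgoing move. A special move therefore begins an unbranched chain. The net number of traversals is constant along the chain, and it is zero if the chain has a dead end. The only chain without a dead end occurs when the interval is the whole tape and the tape is blank. It leads from the accepting configuration to the initial one.

These two configurations must then also be joined by transitions of the automaton, ignoring direction. The automaton is deterministic and its accepting configuration has no successor. Every configuration connected to it therefore runs into it, so $x$ is accepted.

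**The Lindbladians.** For a rule $r:u\to v$ on the qubits $Q_r$, let $Z^u$ be the product of $Z$ over the nonzero bits of $u$. For $c\in\{1,2\}$, define
$$\mathcal L^{(c)}=\sum_r\Bigl(w_r\,|Z^v\rangle\!\rangle\langle\!\langle Z^u|+\Gamma\bigl(|I\rangle\!\rangle\langle\!\langle I|-1\bigr)\Bigr)_{Q_r},$$
where $w_r=c$ for special moves and $w_r=1$ otherwise.

Each summand preserves Hermiticity and annihilates the trace. Its depolarizing part has a positive definite Kossakowski matrix on $Q_r$. So a sufficiently large constant integer $\Gamma$ makes every summand a Lindbladian.

The two generators have the same diagonal entries and the same nonzero positions. Their off-diagonal entries connect exactly the patterns that are joined by moves. No other move changes a pattern in the same way as a special move. So the ratio of corresponding entries is 2 on special moves and 1 on all others.

The generators are therefore gauge equivalent exactly when every winding number is zero, that is, when $x$ is not accepted. Since PSPACE is closed under complement, this proves hardness. ∎
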